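\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cU}{\mathcal U}

\begin{document}

\title{DP-DiffPush: Decentralized Learning with Personalized Differential Privacy at the Minimax Rate\\ via Gradient-Difference Push}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differentially private decentralized learning requires that the messages of a node protect each of its records. For smooth non-convex losses, the best accuracy compatible with this requirement has been unknown. For $n$ nodes with $m$ records each, dimension $d$ and concentrated privacy budget $\rho$, put $r=\sqrt{d/(nm^2\rho)}$. Push-sum methods such as ADP-VRSGP bound the squared gradient norm by order $r$, server-based methods reach $r^{4/3}$, and known lower bounds have order $r^2$. We show that the minimax rate is $\Theta(r^{4/3})$ for $n\ge2$, $\rho,r\le1$ and $d\ge C\ln(nm)$. The upper bound is attained by DP-DiffPush, a push-sum method for directed, time-varying topologies. The lower bound is information-theoretic. It holds for all protocols, with unlimited interaction and computation. Both bounds extend to unequal dataset sizes and personalized budgets. They match up to constants under zero-concentrated privacy, and up to a factor $\ln(1/\delta)$ under $(\epsilon,\delta)$-privacy with polynomially small $\delta$.
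\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{etworked} devices increasingly train a common model without pooling their data. When no coordinator is available and links are one-way and intermittent, stochastic gradient push \cite{kempe,assran} lets each node learn by exchanging messages with its current neighbors. These messages can reveal training records, so each node perturbs them to meet its own differential privacy (DP) budget.

The cost of the perturbation is measured by the expected squared gradient norm of the trained model. With $r$ as in the abstract, PrivSGP-VR \cite{zhu} attains order $r$. Wu et al.~\cite{wu} proposed ADP-VRSGP, which adds decaying noise, adapted learning rates and gradient fusion. At a fixed budget, the bound in their main theorem \cite[Theorem~2]{wu} is still at least of order $r$ (Remark~\ref{rem:wu}). With an untrusted server, Lowy et al.~\cite{lgr} attain $r^{4/3}$ and ask for the best possible rate. With a trusted curator, even $r^{4/3}$ can be beaten \cite{luw}. However, the available lower bounds \cite{arora,lgr} come from mean estimation and have order $r^2$. It has therefore been unclear how much further decentralized methods can be improved.

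This paper answers that question. Its contributions are the following.
\begin{enumerate}
\item We give a push-sum algorithm, DP-DiffPush, whose error at every node is $O(r^{4/3})$ when the record losses are smooth and Lipschitz (Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}). For personalized budgets, it lets the most private nodes act only as relays. Its bound stays finite when individual budgets tend to zero, whereas those of \cite{zhu,wu} diverge.
\item Our main result is a matching lower bound, including the dependence on the individual budgets (Theorem~\ref{thm:lower}). To our knowledge, it is the first lower bound for private stationary points that exceeds the mean-estimation rate polynomially. It also covers server-based protocols and fully interactive local DP.
\item We deduce that two mutually distrusting nodes already do polynomially worse than a trusted curator (Remark~\ref{rem:central}).
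\end{enumerate}

Section~\ref{s:rel} discusses earlier work and Section~\ref{s:pre} states the problem. Section~\ref{s:alg} describes the algorithm, Section~\ref{s:th} gives the two bounds, and Section~\ref{s:con} concludes. The longer proofs are in the appendices. The paper contains no experiments.

\section{Related work}\label{s:rel}
\textbf{Private decentralized learning}. Push-sum has been combined with DP in \cite{zhu,wu} and, with partial communication, in \cite{partpsp}. Fan et al.~\cite{prdo} use recursive gradient differences on a fixed undirected graph. Their bound depends on a clipping threshold for the differences, which is assumed to be inactive. Schemes that rely on secrets shared between nodes, such as \cite{decor}, protect against a weaker observer and lie outside our model.

\textbf{Private stationary points}. In the central model, the exponent $4/3$ is due to Arora et al.~\cite{arora} and Tran and Cutkosky \cite{tran}. The former privatize the SPIDER estimator \cite{fang}. Server-based versions appear in \cite{lgr,murata}, and \cite{lgr} has the same trust model as ours. Our gradient estimator and descent argument are taken from \cite{arora,lgr}. What our upper bound adds is the directed, time-varying topology and the optimal treatment of unequal budgets.

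\textbf{Lower-bound techniques}. Hidden paths and chains are standard in query lower bounds for stationary points \cite{vavasis,carmon,hz}. Storing consecutive vertices of a path as codewords in two registers follows Rubinstein \cite{rubinstein}. Query bounds do not apply here, because a node sees its entire loss function. Fisher information under privacy was bounded in \cite{barnes,cai}, and Lemma~\ref{lem:record} is a bound of that type. We also use the Pythagorean lemma of Bar-Yossef et al.~\cite{bjks} and a decoupling inequality related to one of Hadar et al.~\cite{hadar}; short proofs of both are included. Communication complexity was used to separate trust models for other tasks in \cite{mcgregor,joseph}.

\begin{table}[ht]
\centering
\caption{Main Notation}
\begin{tabular}{cl}
\toprule
Notation & Description\\
\midrule
$n,\ d,\ m_i,\ N$ & Number of nodes, dimension, size of $D_i$, total number of records\\
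$\rho_i,\ s_i$ & Privacy budget and noise scale of node $i$\\
$G,\ L,\ F_0$ & Clipping threshold, smoothness constant, bound on the initial gap\\
$T,\ \tau,\ h\Gamma$ & Iterations, refresh interval, communication rounds per iteration\\
$x_i^t,\ w_i^t,\ z_i^t,\ v_i^t$ & Model, push-sum weight, debiased model, gradient estimate\\
$r_k,\ \cR$ & Noise level with $k$ relay nodes, and the rate \eqref{eq:R}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminary and Problem Formulation}\label{s:pre}
\textbf{Communication topology}. Round $s$ has a non-negative column-stochastic matrix $P^s\in\R^{n\times n}$. Its entry $P^s_{ij}$ is positive only if node $j$ can send to node $i$ in that round.

\textbf{Decentralized learning problem}. Node $i$ holds a dataset $D_i$ of $m_i$ records, and $N=\sum_i m_i$. The nodes seek a point at which the gradient of
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1{m_i}\sum_{b\in D_i}f_i(x;b),\qquad x\in\R^d,
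\]
is small. They start from $x^0=0$, where $f(x^0)-\inf f\le F_0$.

\textbf{Privacy model}. A \emph{protocol} exchanges finitely many messages. Each depends on the sender's data, its independent private coins, public coins and earlier messages. The \emph{transcript} $\Pi$ consists of the public coins and all messages. The output $\hat x$ is a function of $\Pi$; a random iterate of a random node is an example.

\noindent\textbf{Definition 1}: Let $\mu,\mu'$ range over the laws of $\Pi$ on two inputs that differ in one record of $D_i$. Node $i$ has $(\epsilon_i,\delta_i)$-DP if $\mu(A)\le e^{\epsilon_i}\mu'(A)+\delta_i$ for all events $A$. It has $\rho_i$-zero-concentrated DP (zCDP) if the R\'enyi divergences satisfy $D_\alpha(\mu\|\mu')\le\alpha\rho_i$ for all $\alpha>1$.

We use three facts from \cite{bun}. Adding $\cN(0,\sigma^2I)$ to a query of $\ell_2$-sensitivity $S$ gives $S^2/(2\sigma^2)$-zCDP. The zCDP parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

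Put $s_i=1/(m_i\sqrt{\rho_i})$ and number the nodes so that $s_1\ge\dots\ge s_n$. Define
\begin{equation}\label{eq:R}
r_k=\frac1n\Big(d\sum_{i>k}s_i^2\Big)^{1/2},\qquad
\cR=\min_{0\le k\le n}\Big\{\frac{Gk}{n}+Gr_k+\big(GLF_0r_k^2\big)^{1/3}\Big\}.
\end{equation}
For equal sizes and budgets, $r_0=r$.

\section{The DP-DiffPush algorithm}\label{s:alg}
\subsection{Gradient-Difference Mechanism}
Write $[y]_c$ for the projection of $y$ onto the centered ball of radius $c$, and let $g_i(x;b)=[\nabla f_i(x;b)]_G$. A node releases a fresh gradient once every $\tau$ iterations and releases differences in between. With $c_i^t=\min\{L\|z_i^t-z_i^{t-1}\|,2G\}$, it sets
\begin{equation}\label{eq:v}
v_i^t=\begin{cases}
\frac1{m_i}\sum_{b\in D_i}g_i(z_i^t;b)+\cN\big(0,4G^2s_i^2\lceil T/\tau\rceil I\big),&\tau\mid t,\\[3pt]
v_i^{t-1}+\frac1{m_i}\sum_{b\in D_i}\big[g_i(z_i^t;b)-g_i(z_i^{t-1};b)\big]_{c_i^t}+\cN\big(0,4(c_i^t)^2s_i^2T I\big),&\text{otherwise}.
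\end{cases}
\end{equation}
The noise thus decreases when the model moves slowly.

\subsection{Relay Strategy}
A node with a very small budget adds more noise than information. The $k$ nodes with the largest $s_i$ therefore only forward messages, at the price of a bias of at most $Gk/n$. Algorithm~\ref{alg} gives the whole procedure. The integer $\Gamma$ is the mixing window of Assumption~\ref{a3} below.

\begin{algorithm}[ht]
\caption{DP-DiffPush}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T,\tau,h,k,G$, $\eta=1/(2L)$, budgets $\rho_i$, $x_i^0=z_i^0=x^0$, $w_i^0=1$.
\FOR{$t=0,\dots,T-1$ at node $i$}
\STATE Set $v_i^t=0$ if $i\le k$; otherwise compute $v_i^t$ by \eqref{eq:v};
\STATE $(x_i,w_i)\gets(x_i^t-\eta v_i^t,\ w_i^t)$;
\STATE In each of the next $h\Gamma$ rounds $s$, set $(x_i,w_i)\gets\sum_jP^s_{ij}(x_j,w_j)$;
\STATE $(x_i^{t+1},w_i^{t+1})\gets(x_i,w_i)$ and $z_i^{t+1}\gets x_i/w_i$.
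\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Impact Analysis of the Injected Noise}
Bars denote averages over the $n$ nodes. Column-stochasticity gives $\bar x^{t+1}=\bar x^t-\eta\bar v^t$. Let $u_i^t$ be the total noise added by node $i$ from the latest refresh through iteration $t$. Put
\[
V=\frac1T\sum_{t<T}\E\|\bar v^t\|^2,\qquad \varepsilon_t=\max_i\|z_i^t-\bar x^t\|,\qquad \cE=\max_{t<T}\E\varepsilon_t^2 .
\]

\begin{lemma}\label{lem:noise}
If $16r_k^2T(\tau-1)\le1$, then $\frac1T\sum_{t<T}\E\|\bar u^t\|^2\le4G^2r_k^2\lceil T/\tau\rceil+V/8+2L^2\cE$.
\end{lemma}
\begin{proof}
The noises are conditionally centered and independent across nodes, so their second moments add. A refresh contributes $4G^2r_k^2\lceil T/\tau\rceil$. Since $c_i^s\le L(\eta\|\bar v^{s-1}\|+\varepsilon_s+\varepsilon_{s-1})$, a difference step $s$ contributes at most $4r_k^2T(\frac12\E\|\bar v^{s-1}\|^2+8L^2\cE)$. Each difference step enters $\bar u^t$ for at most $\tau-1$ values of $t$.
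\end{proof}

\section{Theoretical Analysis}\label{s:th}
The upper bound uses the following assumptions. No separate bound on data heterogeneity is needed.

\begin{assumption}\label{a1}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a2}
Each $\nabla f_i(\cdot\,;b)$ with $b\in D_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a3}
There are $\Gamma\ge1$ and $q\in[0,1)$ such that, for every $l\ge0$, all entries of $P^{(l+1)\Gamma-1}\cdots P^{l\Gamma}$ are at least $(1-q)/n$.
\end{assumption}

Assumption~\ref{a1} is the smoothness condition of \cite{wu}, and the stronger Assumption~\ref{a2} is that of \cite{zhu,lgr,arora}. Assumption~\ref{a3} follows from the usual connectivity condition. Indeed, suppose that all nodes have self-loops, positive weights are at least $1/U$, and each window of $J$ rounds has a strongly connected union. The set reached from a node then grows in every window until it is complete, so $\Gamma=(n-1)J$ and $1-q=nU^{-\Gamma}$ work.

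\begin{theorem}\label{thm:priv}
For arbitrary losses, Algorithm~\ref{alg} gives node $i$ $\rho_i$-zCDP. For $\epsilon_i\le1$ and $\delta_i\le1/e$, the choice $\rho_i=\epsilon_i^2/(9\ln(1/\delta_i))$ gives $(\epsilon_i,\delta_i)$-DP.
\end{theorem}
\begin{proof}
The transcript is a function of the vectors $v_j^t$. The earlier vectors determine $z_i^t$ and $c_i^t$, and given them, $D_i$ affects iteration $t$ only through $v_i^t$. The sensitivities in \eqref{eq:v} are $2G/m_i$ and $2c_i^t/m_i$. Hence the refreshes cost $\rho_i/2$ in total, and the other steps cost at most $\rho_i/2$. The second claim follows from the conversion in Section~\ref{s:pre}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a1} and~\ref{a3} hold, and also Assumption~\ref{a2} if $\tau>1$. Suppose that
\begin{equation}\label{eq:cond}
16r_k^2T(\tau-1)\le1,\qquad q^{2h}\le\min\Big\{\frac14,\ \frac{(1-q)^2LF_0}{16n^3G^2T(1+2r_k^2T)}\Big\}.
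\end{equation}
Then every node $i$ satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(z_i^t)\|^2\le
\underbrace{\frac{34LF_0}{T}}_{\text{optimization}}+
\underbrace{32G^2r_k^2\Big\lceil\frac T\tau\Big\rceil}_{\text{noise}}+
\underbrace{\frac{8G^2k^2}{n^2}+8\upsilon}_{\text{relay and clipping bias}},
\end{equation}
where $\upsilon=\frac1T\sum_{t<T}\E\|\frac1n\sum_j(g_j-\nabla f_j)(z_j^t)\|^2$ and $g_j=\frac1{m_j}\sum_{b\in D_j}g_j(\cdot\,;b)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{corollary}\label{cor:upper}
Let Assumptions~\ref{a2} and~\ref{a3} hold, and let the record losses be $G$-Lipschitz. With $T=\lceil LF_0/\cR^2\rceil$ and suitable $k,\tau,h$, the left side of \eqref{eq:main} is $O(\min\{\cR^2,LF_0\})$. The algorithm uses $\tilde O(T\Gamma/(1-q))$ rounds.
\end{corollary}
\begin{proof}
If $\cR^2\ge LF_0$, then $T=1$, and smoothness gives $\|\nabla f(x^0)\|^2\le2LF_0$. Otherwise $T\le2LF_0/\cR^2$. Take $k$ optimal in \eqref{eq:R}, $\tau=1+\lfloor1/(16r_k^2T)\rfloor$ (or $\tau=1$ if $r_k=0$), and the least $h$ allowed by \eqref{eq:cond}. Then $\upsilon=0$ and $G^2r_k^2\lceil T/\tau\rceil\le G^2r_k^2+16G^2r_k^4T^2\le65\cR^2$.
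\end{proof}

The main theorem shows that no protocol does better.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Suppose that
\[
n\ge2,\qquad d\ge C\ln N,\qquad \max_i\rho_i\le1,\qquad s_1\le2s_2,\qquad \cR\le LF_0/G\le G .
\]
Then there is a loss $f(x;b)$, common to all nodes and $G$-Lipschitz and $L$-smooth for every record $b$, such that every protocol giving each node $i$ $\rho_i$-zCDP has
\[
\E\|\nabla f(\hat x)\|\ge c\,\cR
\]
on some input with $f(0)-\inf f\le F_0$. The same holds for protocols giving each node $(\epsilon_i,\delta_i)$-DP with $\epsilon_i=\sqrt{\rho_i}$ and $\delta_i\le\epsilon_i^2(Nd)^{-8}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The idea is as follows. To reach gradient norm $\alpha$, the nodes must find the end of a hidden valley with $K\asymp LF_0/(G\alpha)$ stages. At each stage, a slope of size $\alpha$ points to the next one. The valley is split between two groups of nodes by a random additive mask. Reading one slope uses about $G^2r^2/\alpha^2$ of the available budget, and we prove that stages cannot be skipped. This forces $KG^2r^2/\alpha^2\lesssim1$, that is, $\alpha^3\gtrsim GLF_0r^2$.

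\begin{corollary}\label{cor:minimax}
Under the conditions of Theorem~\ref{thm:lower}, the minimax value of $\E\|\nabla f(\hat x)\|^2$ under zCDP is $\Theta(\cR^2)$ on every topology satisfying Assumption~\ref{a3}. In particular, for $G=L=F_0=1$, $m_i=m$, $\rho_i=\rho\le1$, $n\ge2$ and $d\ge C\ln(nm)$, it is
\[
\Theta\Big(\min\Big\{1,\Big(\frac{d}{nm^2\rho}\Big)^{2/3}\Big\}\Big).
\]
\end{corollary}
\begin{proof}
Combine Corollary~\ref{cor:upper}, Theorem~\ref{thm:lower} and Jensen's inequality. In the special case, $k=n$ gives $\cR\le1$ and $k=0$ gives $\cR\le r+r^{2/3}$. Conversely, every $k$ has $k/n\ge1/2$ or $r_k\ge r/\sqrt2$.
\end{proof}

Under $(\epsilon_i,\delta)$-DP with $\delta$ as in Theorem~\ref{thm:lower}, the two bounds on the squared norm differ by a factor $O(\ln(1/\delta))$. If $LF_0>G^2$, Theorem~\ref{thm:lower} applies with $F_0$ lowered to $G^2/L$. The gap is then $O((LF_0/G^2)^{2/3})$, which does not depend on $n$, $d$, the sizes or the budgets.

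\begin{remark}\label{rem:wu}
In the notation of \cite{wu}, the step sizes of its Theorem~2 satisfy $\eta/\beta^t\ge\sqrt{n/T}$. By Cauchy--Schwarz,
\[
\eta^2\sum_t\Big(\frac{\alpha^{T-t}}{\beta^t}\Big)^2\sum_t\frac1{(\alpha^t)^2}\ge\Big(\sum_t\frac\eta{\beta^t}\Big)^2\ge nT .
\]
For a fixed fusion weight, the bound there is thus at least of order $F_0/\sqrt{nT}+LG^2r_0^2\sqrt{nT}\ge G\sqrt{LF_0}\,r_0$. For small $r_0$, \eqref{eq:main} attains this order with $\tau=1$ under Assumption~\ref{a1}, apart from clipping bias. Under Assumption~\ref{a2} it attains $r_0^{4/3}$. Corollary~1 of \cite{wu} states bounds that vanish as $T\to\infty$ at fixed budgets. Theorem~\ref{thm:lower} excludes this for $\|\nabla f\|^2$, so we compare with the theorem of \cite{wu} and not with that corollary.
\end{remark}

\begin{remark}\label{rem:central}
Let $G=L=F_0=1$, $n=2$, $m_i=N/2$, $\rho_i=1/2$ and $d=\lceil C\ln N\rceil$. Every protocol has worst-case error $\E\|\nabla f(\hat x)\|=\Omega(N^{-2/3})$. A trusted curator achieves $O(\ln^2N/N)$, as follows. Gradient flow reaches gradient norm $1/N$ within distance $N$ of the origin. So a $(1/N)$-net of that ball, with at most $(3N^2)^d$ points, contains a point of gradient norm at most $2/N$. The curator runs the exponential mechanism \cite{mt} on the net, with $\epsilon=1$ and the score $-\|\nabla f\|$ of sensitivity $2/N$. This is $1/2$-zCDP \cite{bun}. In particular, the gain of \cite{luw} does not survive decentralization.
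\end{remark}

\section{Conclusion}\label{s:con}
We determined the minimax rate for private decentralized non-convex learning with personalized budgets, under the conditions of Theorem~\ref{thm:lower}. It is attained by push-sum on directed, time-varying topologies, and no noise schedule or additional interaction can improve it.

Two directions remain open. First, DP-DiffPush uses full local batches and several rounds per iteration, and we have not minimized these costs. Second, the lower bound needs $d\ge C\ln N$, and it needs the two largest noise scales to be comparable. It does not settle the central problem $n=1$.

\appendices
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Projection is non-expansive, so under Assumption~\ref{a2} the clipping at $c_i^t$ is inactive. Hence $v_i^t=g_i(z_i^t)+u_i^t$ for $i>k$. For $\tau=1$ this holds by definition.

We first bound the consensus error. Write $\|v\|_1=\sum_i\|v_i\|$. Since $c_i^t\le2G$, we have $\E\|u_i^t\|^2\le4ds_i^2G^2(T+4T(\tau-1))$. By \eqref{eq:cond},
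\[
\E\|v^t\|_1^2\le n\sum_{i>k}\big(2G^2+2\E\|u_i^t\|^2\big)\le4n^3G^2(1+2r_k^2T).
\]
Let $e_i^t=x_i^t-w_i^t\bar x^t$, and let $A^t$ be the product of the mixing matrices of iteration $t$. Then $e^0=0$ and
\[
e^{t+1}=A^t\big(e^t-\eta(v^t-w^t\bar v^t)\big).
\]
The vectors in the parentheses sum to zero, because $\sum_iw_i^t=n$. Each product in Assumption~\ref{a3} equals $\frac{1-q}n\mathbf1\mathbf1^\top$ plus a non-negative matrix with column sums $q$. Therefore $w_i^t\ge1-q$ and $\|e^{t+1}\|_1\le q^h(\|e^t\|_1+2\eta\|v^t\|_1)$. Since $\varepsilon_t\le\|e^t\|_1/(1-q)$ and $q^h\le1/2$, Minkowski's inequality and \eqref{eq:cond} give
\begin{equation}\label{eq:cons}
L^2\cE\le\frac{(4\eta Lq^h)^2}{(1-q)^2}\,4n^3G^2(1+2r_k^2T)\le\frac{LF_0}T .
\end{equation}

Next, smoothness and $\eta=1/(2L)$ yield
\[
f(\bar x^{t+1})\le f(\bar x^t)-\frac\eta2\|\nabla f(\bar x^t)\|^2-\frac\eta4\|\bar v^t\|^2+\frac\eta2\|\bar v^t-\nabla f(\bar x^t)\|^2,
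\]
where
\[
\bar v^t-\nabla f(\bar x^t)=\bar u^t-\frac1n\sum_{i\le k}g_i(z_i^t)+\frac1n\sum_i(g_i-\nabla f_i)(z_i^t)+\frac1n\sum_i\big(\nabla f_i(z_i^t)-\nabla f_i(\bar x^t)\big).
\]
Summing over $t$ and applying Lemma~\ref{lem:noise}, we obtain
\[
\frac1T\sum_t\E\|\nabla f(\bar x^t)\|^2+\frac V2\le\frac{4LF_0}T+4\Big(4G^2r_k^2\Big\lceil\frac T\tau\Big\rceil+\frac V8+3L^2\cE+\frac{G^2k^2}{n^2}+\upsilon\Big).
\]
The finite terms $V/2$ cancel. Now \eqref{eq:cons} and $\|\nabla f(z_i^t)\|^2\le2\|\nabla f(\bar x^t)\|^2+2L^2\varepsilon_t^2$ give \eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{Parameters}
Replacing $f(x)$ by $LG^{-2}f(Gx/L)$, we may assume $G=L=1$, so that $\cR\le F_0\le1$. The small absolute constants $\gamma,c_0,\omega_0,c_1$ are fixed in this order, and $C$ is fixed last. Thus $d/\ln(Nd)$ may be assumed as large as these four constants require. The notation $O(\cdot)$ hides only absolute constants independent of them. Put
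\[
X=Nd,\quad\Lambda=\ln X,\quad\nu=\lceil336\Lambda\rceil,\quad Q=\Big\lfloor\frac d{2\nu+1}\Big\rfloor,\quad K=\Big\lceil\frac{F_0}{c_1\cR}\Big\rceil,\quad\beta=\frac{F_0}K .
\]
We have $\cR\ge1/N$, since $1/n\ge1/N$ and $r_0\ge1/(n\min_im_i)\ge1/N$. Consequently
\begin{equation}\label{eq:par}
2\le K\le2N/c_1\le X,\qquad c_1\cR/2\le\beta\le c_1\cR,\qquad 2\nu+1\le700\Lambda,\qquad Q\Lambda\ge d/1400 .
\end{equation}
Fix a set $\cU$ of $X^{21}$ unit vectors in $\R^\nu$ with pairwise distances at least $1$. It exists by a union bound, because two normalized random sign vectors have inner product above $1/2$ with probability at most $e^{-\nu/8}\le X^{-42}$.

Let $V_+$ and $V_-$ be the sets of odd and even nodes. The next lemma decides how much signal each node carries.

\begin{lemma}\label{lem:weights}
There are $a_i\ge0$, integers $1\le m_i'\le m_i$ with $a_im_i\le m_i'$, and $\omega\in(0,\omega_0]$ such that
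\[
\sum_{i\in V_+}a_i=\sum_{i\in V_-}a_i=n\beta,\qquad
\frac{\omega^2}{n^2}\sum_i\frac{m_i'}{m_i^2}\le108\,\omega_0^2\beta^2,\qquad
\frac1{\omega^2}\sum_i\frac{a_i^2}{s_i^2}\le\cB:=\frac{1+2304c_1^3dK}{\omega_0^2}.
\]
\end{lemma}
\begin{proof}
Let $A=6n\beta<n$. Choose $\mu>0$ so that the numbers $\tilde a_i=\min\{1,\mu s_i^2\}$ sum to $A$. They are non-increasing, and $\tilde a_1\le4\tilde a_2$ because $s_1\le2s_2$. Hence $\sum_{V_-}\tilde a_i\le\sum_{V_+}\tilde a_i\le5\sum_{V_-}\tilde a_i$, and both sums are at least $n\beta$. Scale down within each group to obtain $a_i\le\tilde a_i$ with the required sums. Set $m_i'=\lceil\tilde a_im_i\rceil$, $B=\mu A$ and $\omega^2=\omega_0^2\min\{1,B\}$.

Let $k$ be the number of indices with $\tilde a_i=1$. Then $k/n\le6\beta\le\cR/2$, so \eqref{eq:R} gives $r_k+(F_0r_k^2)^{1/3}\ge\cR/2$. As $\cR\le F_0$, this implies $r_k^2\ge\cR^3/(64F_0)$. Since $\mu\sum_{i>k}s_i^2\le A$,
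\[
\sum_i\frac{a_i^2}{s_i^2}\le B\le\frac{A^2d}{n^2r_k^2}\le\frac{2304\beta^3dK}{\cR^3}\le2304c_1^3dK .
\]
This proves the last claim. For $i\le k$ we have $m_i'/m_i^2\le1=\tilde a_i^2$. For $i>k$, using $\rho_i\le1$, we have $m_i'/m_i^2\le\tilde a_i^2+2/m_i^2\le\tilde a_i^2+2\tilde a_i/\mu$. Thus $\sum_im_i'/m_i^2\le A^2(1+2/B)$, which gives the middle claim.
\end{proof}

\subsection{A Function with a Hidden Valley}
Fix a smooth $\psi:\R\to[0,1]$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $\psi'>0$ on $(0,1)$. For $y\in\R^\nu$, define
\[
\phi(y)=\psi(2-8\|y\|),\qquad\bar\phi(y)=\psi(3-8\|y\|),\qquad
\Theta(y)=\nabla\Omega(y)=\frac y{\|y\|}\int_0^{\|y\|}\psi(3-s)\,ds,
\]
where $\Omega(0)=0$. Then $\Omega\ge0$, $\Theta(y)=y$ for $\|y\|\le2$, $2\le\|\Theta(y)\|\le3$ for $\|y\|\ge2$, and $\|D\Theta\|\le1$. For $t\in\R$ and $k\ge1$, define
\[
\lambda_0=1-\psi(t-3),\qquad\lambda_k=\psi(t-3k)-\psi(t-3k-3),\qquad\chi_k=\psi(t-3k+1)-\psi(t-3k-1).
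\]
The variables are $(t,y_0,y_1)\in\R^{2\nu+1}$, and $y_k$ means $y_{k\bmod2}$.

A \emph{path} is a sequence $u=(u_1,\dots,u_K)\in\cU^K$ whose first label $u_1$ is fixed and public. Set $u_0=u_{K+1}=0$ and $\phi_0=\bar\phi_0=1$. For $k\ge1$, set $\phi_k=\phi(y_k-u_k)$ and $\bar\phi_k=\bar\phi(y_k-u_k)$. Define
\begin{equation}\label{eq:F}
F_u=t-2t\sum_{k=0}^K\lambda_k\phi_k+\gamma\Big[\Omega(y_0)+\Omega(y_1)-\sum_{k=1}^K\chi_k\Big(\bar\phi_{k-1}\langle u_k,\Theta(y_k)\rangle+\bar\phi_k\langle u_{k-1},\Theta(y_{k-1})\rangle\Big)\Big].
\end{equation}

\begin{lemma}\label{lem:geo}
For small enough $\gamma$, we have $F_u(0)-\inf F_u\le3K+5$, and $\|\nabla F_u\|\ge\gamma/8$ wherever $\|y_K-u_K\|\ge1/4$.
\end{lemma}
\begin{proof}
Let $F'=t-2t\sum_k\lambda_k\phi_k$. It equals $|t|$ for $t\notin[0,3K+4]$ and is at least $-t$ on that interval. The bracket in \eqref{eq:F} is at least $-6$, and $F_u(0)=0$. This proves the first claim. For the second, note that the bracket has gradient $O(1)$ and that $\phi_K=0$ at the point considered.

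\emph{Case 1: $t\notin[3k,3k+1]$ for all $1\le k\le K$.} If $t<3$, then $\partial_tF'=-1$. If $t>3K+1$, then $\partial_tF'=1$. Otherwise $t>4$ and locally $F'=t-2t\phi_k$ for some $k\ge1$. Then either $|\partial_tF'|\ge1/2$, or $\phi_k\in[1/4,3/4]$. In the latter case $\|\nabla\phi_k\|$ is bounded below by a positive absolute constant. So $\|\nabla F'\|$ is always bounded below by such a constant, and the claim holds for small $\gamma$.

\emph{Case 2: $t\in[3k,3k+1]$ with $1\le k\le K$.} Here $\lambda_{k-1}+\lambda_k=1$, $\chi_k=1$, and the other $\lambda_l$ and $\chi_l$ vanish. Call $l\in\{k-1,k\}$ \emph{near} if $\|y_l-u_l\|\le1/4$, and \emph{inner} if $\|y_l-u_l\|\le1/8$. The index $0$ always counts as both.

Suppose that one index $l$ is near and the other index $l'$ is not inner. Write $y=y_{l'}$ and $v=u_{l'}$. Then $\bar\phi_l=1$ and $\langle u_l,\Theta(y_l)\rangle\ge0$, and
\[
\nabla_yF_u=\gamma\big(\Theta(y)-D\Theta(y)v\big)-2t\lambda_{l'}\nabla\phi(y-v)-\gamma\langle u_l,\Theta(y_l)\rangle\nabla\bar\phi(y-v).
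\]
If $\|y\|\le2$, the first term is $\gamma(y-v)$ and the other two are non-negative multiples of $y-v$. So the norm is at least $\gamma/8$. If $\|y\|>2$, the last two terms vanish and the first has norm at least $\gamma$.

Otherwise, either neither index is near or both are inner. Then $\partial_tF_u$ equals $1$ or $-1$, respectively.
\end{proof}

We now write $F_u$ as an affine function of a table. A \emph{table} $e$ has one \emph{cell} for each $(k,v)\in\{1,\dots,K\}\times\cU$. The cell holds a forward pointer $e^{\to}_{k,v}\in\R^\nu$, a backward pointer $e^{\gets}_{k,v}\in\R^\nu$ and a depth $e^\circ_{k,v}\in\R$. Let $Z(u)$ hold $(u_{k+1},u_{k-1},1)$ in each cell $(k,u_k)$, and zero elsewhere. Then
\[
F_u=F_\star+\Phi[Z(u)]+\Psi[Z(u)],
\]
where
\begin{align*}
F_\star&=t-2t\lambda_0+\gamma\big[\Omega(y_0)+\Omega(y_1)-\chi_1\langle u_1,\Theta(y_1)\rangle\big],\\
\Phi[e]&=-\gamma\sum_{k,v}\bar\phi(y_k-v)\big\langle\chi_{k+1}e^{\to}_{k,v}+\chi_ke^{\gets}_{k,v},\,\Theta(y_{k+1})\big\rangle,\\
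\Psi[e]&=-2t\sum_{k,v}\lambda_k\,\phi(y_k-v)\,e^\circ_{k,v}.
\end{align*}
The gradient and Hessian of $F_\star$ have norm $O(1)$. The bumps around distinct $v$ have disjoint supports, and only $O(1)$ values of $k$ are active near any $t$. Hence, if all cells of $e$ have norm at most $1$, then
\begin{equation}\label{eq:size}
\Phi[e]\text{ and }\Psi[e]/K\text{ have value, gradient and Hessian of norm }O(1).
\end{equation}

\subsection{The Loss and the Random Input}
Split $x\in\R^d$ into blocks $x^1,\dots,x^Q\in\R^{2\nu+1}$, ignoring leftover coordinates. A record is a $Q$-tuple $b=(b^p)$ of tables. Let $\hat b$ be $b$ with each cell projected onto the ball of radius $150$. Define
\[
f(x;b)=\frac{c_0}Q\sum_{p=1}^Q\big(\beta F_\star+\Phi[\hat b^p]+\beta\Psi[\hat b^p]\big)\big(\sqrt Q\,x^p\big).
\]
By \eqref{eq:size} and $\beta K\le1$, this loss is $1$-Lipschitz and $1$-smooth for small $c_0$.

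Let $\theta=(\theta^+,\theta^-)$ be two $Q$-tuples of tables. Given $\theta$, coordinate $j$ of record $l$ at node $i\in V_\pm$ is
\begin{equation}\label{eq:data}
b_{ilj}=\begin{cases}
\pm\dfrac{a_im_i}{m_i'}\,\theta_j^\pm+\dfrac{\omega}{\sqrt\Lambda}\,g_{ilj},&j\text{ in a pointer},\ l\le m_i',\\[7pt]
0,&j\text{ in a pointer},\ l>m_i',\\[3pt]
\pm\dfrac n{|V_\pm|}\,\theta_j^\pm+\dfrac{\omega_0}{K\sqrt\Lambda}\,g_{ilj},&j\text{ a depth},
\end{cases}
\end{equation}
with independent standard Gaussians $g_{ilj}$. Note that $n/|V_\pm|\le3$.

In the experiment $\PP_0$, draw independent uniform paths $u^1,\dots,u^Q$ and an independent mask $\xi\sim\cN(0,\Lambda^{-1}I)$. Put $Z=(Z(u^p))_p$ and
\[
\theta^+=\xi+Z,\qquad\theta^-=\xi .
\]
Then draw the data by \eqref{eq:data} and run the protocol. Let $E_p$ be the event that the component $y_K$ of $\sqrt Q\,\hat x^p$ is at distance less than $1/4$ from $u_K^p$.

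\begin{lemma}\label{lem:red}
If $\frac1Q\sum_p\PP_0(E_p)\le1/4$, then the conclusion of Theorem~\ref{thm:lower} holds.
\end{lemma}
\begin{proof}
The mask cancels in the average record $\frac1n\sum_i\frac1{m_i}\sum_lb_{il}$. By Lemma~\ref{lem:weights}, the pointers of this average are those of $\beta(Z+\zeta)$, and its depths are those of $Z+\zeta/K$. Here $\zeta$ has independent centered Gaussian coordinates of variance at most $108\omega_0^2/\Lambda$.

By Gaussian concentration and \eqref{eq:par}, a centered Gaussian cell with covariance at most $\Lambda^{-1}I$ has norm above $35$ with probability at most $X^{-32}$. Apply this to all cells of $\xi$, of $\zeta/(11\omega_0)$ and of the noise in each record. There are at most $(N+2)QKX^{21}\le2X^{23}$ of them. So, with probability at least $3/4$, every record has $\hat b=b$ and every cell of $\zeta$ has norm $O(\omega_0)$.

On this event,
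\[
f(x)=\frac{c_0\beta}Q\sum_p\tilde F_p(\sqrt Q\,x^p),\qquad \tilde F_p=F_{u^p}+\Phi[\zeta^p]+\Psi[\zeta^p]/K .
\]
By \eqref{eq:size}, for small $\omega_0$ the difference $\tilde F_p-F_{u^p}$ has absolute value at most $1$ and gradient norm at most $\gamma/16$. Lemma~\ref{lem:geo} now gives $f(0)-\inf f\le c_0\beta(3K+7)\le F_0$, and
\[
\|\nabla f(\hat x)\|=c_0\beta\Big(\frac1Q\sum_p\|\nabla\tilde F_p(\sqrt Q\,\hat x^p)\|^2\Big)^{1/2}\ge\frac{c_0\beta\gamma}{16}\cdot\frac1Q\sum_p\mathbf1_{E_p^c}.
\]
The expectation of the right side over this event is at least $c_0\beta\gamma/32\ge c_0c_1\gamma\cR/64$. The event does not involve the coins of the protocol. Hence some input arising in it has at least this expected error.
\end{proof}

\subsection{Fisher Information of a Private Transcript}
\begin{lemma}\label{lem:record}
Let $g$ be a standard Gaussian vector, and let $\rho\le1$. Suppose that the laws of $\Pi$ given any two values of $g$ satisfy either the $(\sqrt\rho,\delta)$-DP inequalities or the $\rho$-zCDP inequalities. In the latter case put $\delta=0$. Then $e_j=\E\big(\E[g_j\mid\Pi]\big)^2$ satisfies
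\[
\sum_j(e_j-6\delta)_+\le9\rho .
\]
\end{lemma}
\begin{proof}
Let $\mu$ be the joint law of $(g,\Pi)$, and $\mu'$ the product of its marginals.

Under zCDP, convexity of the $\chi^2$-divergence shows that $\ell=d\mu/d\mu'$ satisfies $\E_{\mu'}(\ell-1)^2\le e^{2\rho}-1\le9\rho$. We have $\E[g_j\mid\Pi]=\E_{\mu'}[g_j(\ell-1)\mid\Pi]$. The $g_j$ are orthonormal, so Bessel's inequality gives the claim.

Under $(\epsilon,\delta)$-DP with $\epsilon=\sqrt\rho$, let $\ell$ be the density of the absolutely continuous part of $\mu$ with respect to $\mu'$, truncated to $[e^{-\epsilon},e^\epsilon]$. Then $\mu=\ell\mu'+h_1\mu-h_2\mu'$, where $h_1\mu=(\mu-e^\epsilon\mu')_+$ and $h_2\mu'=(e^{-\epsilon}\mu'-\mu)_+$. Both $h_1$ and $h_2$ lie in $[0,1]$. Privacy gives $\E_\mu[h_1\mid g]\le\delta$ and $\E_{\mu'}[h_2\mid g]\le\delta$. Moreover,
\[
\E[g_j\mid\Pi]=\E_{\mu'}[g_j(\ell-1)\mid\Pi]+\E_\mu[g_jh_1\mid\Pi]-\E_{\mu'}[g_jh_2\mid\Pi].
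\]
By Bessel's inequality, the squares of the first terms sum over $j$ to at most $(e^\epsilon-1)^2\le3\rho$. By Jensen's inequality, each of the other two terms has second moment at most $\delta$. Now use $(a+b+c)^2\le3(a^2+b^2+c^2)$.
\end{proof}

For fixed $\theta$, the datasets are independent. They remain independent given $\Pi$. This rectangle property follows by induction on the messages, since each new message involves the data and private coins of only one node.

The laws \eqref{eq:data} for different $\theta$ are mutually absolutely continuous. By the rectangle property, the density of $\Pi$ with respect to its law at $\theta=0$ factors as
\begin{equation}\label{eq:rect}
\pi_+(\Pi\mid\theta^+)\,\pi_-(\Pi\mid\theta^-).
\end{equation}
Here $\pi_\pm$ is the conditional expectation, given $\Pi$ at $\theta=0$, of the Gaussian likelihood ratio of the data of $V_\pm$. It is positive and smooth in $\theta^\pm$. Let $I_j(\theta)$ be the Fisher information of $\Pi$ for shifting $\theta_j^+$ and $\theta_j^-$ by the same amount.

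\begin{lemma}\label{lem:fisher}
For every $\theta$ and every set $S$ of at most $X^8$ pointer coordinates,
\[
\sum_{j\in S}I_j(\theta)\le15\Lambda\cB,\qquad\qquad\sum_{\text{all }j}\big(I_j(\theta)-6X^{-4}\big)_+\le9X^4 .
\]
\end{lemma}
\begin{proof}
For a pointer coordinate $j$, the score of $\Pi$ is
\[
\sum_i\pm\frac{a_im_i\sqrt\Lambda}{m_i'\omega}\sum_{l\le m_i'}\E[g_{ilj}\mid\Pi].
\]
Terms from different nodes are orthogonal. Indeed, for their noises $g,g'$ the rectangle property gives $\E\big(\E[g\mid\Pi]\,\E[g'\mid\Pi]\big)=\E gg'=0$. With $e_{ilj}=\E(\E[g_{ilj}\mid\Pi])^2$, Cauchy--Schwarz yields
\[
I_j\le\frac\Lambda{\omega^2}\sum_ia_i^2m_i^2\cdot\frac1{m_i'}\sum_{l\le m_i'}e_{ilj}.
\]
Averaging over the other records preserves the privacy inequalities, so Lemma~\ref{lem:record} applies to the noise vector of each record. Since $\delta_i\le\rho_iX^{-8}$ and $m_i^2\rho_i=s_i^{-2}$, Lemma~\ref{lem:weights} gives
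\[
\sum_{\text{pointer }j}(I_j-6X^{-8}\Lambda\cB)_+\le9\Lambda\cB .
\]
This implies the first claim. The same argument applies to the depths, with $\cB$ replaced by $\cB'=9K^2N^2/\omega_0^2$. By \eqref{eq:par}, $\Lambda(\cB+\cB')\le X^4$ for large $d$. The second claim follows.
\end{proof}

\subsection{No Stage Can Be Skipped}
For a block $p$ and $1\le k<K$, let $S(p,k)$ be the coordinates of the forward pointer in cell $(k,u_k^p)$ of block $p$. Put
\[
\iota_{p,k}=\frac1{2\Lambda}\,\E_{\PP_0}\sum_{j\in S(p,k)}I_j(\theta).
\]

\begin{lemma}\label{lem:cut}
For every $p$ and every $1\le k<K$, we have $\PP_0(E_p)\le2(\iota_{p,k}+1)/\Lambda$.
\end{lemma}
\begin{proof}
We use two facts about $\xi\sim\cN(0,\Lambda^{-1}I)$. The first is the logarithmic Sobolev inequality \cite{gross}: for smooth $\varphi>0$ with finite mean,
\begin{equation}\label{eq:lsi}
\operatorname{Ent}(\varphi):=\E\Big[\varphi\ln\frac{\varphi}{\E\varphi}\Big]\le\frac1{2\Lambda}\,\E\frac{\|\nabla\varphi\|^2}{\varphi}.
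\end{equation}
The second is Cauchy--Schwarz applied to the likelihood ratio of a shift:
\begin{equation}\label{eq:shift}
\E\varphi(\xi+y)\le X^{\|y\|^2/2}\big(\E\varphi(\xi)^2\big)^{1/2}.
\end{equation}

Write $u=u^p$, $E=E_p$ and $S=S(p,k)$. Let $W$ be the coordinates of all cells $(l,v)$ of block $p$ with $l>k$. Let $\xi'$ be an independent $\cN(0,\Lambda^{-1}I_\nu)$ vector. Under $\PP_0$ we have $\theta_S^+=\xi_S+u_{k+1}$. Define three further experiments by successive changes of $\theta^+$ only:
\[
\PP_1:\ \theta_S^+=\xi'+u_{k+1};\qquad\PP_2:\ \theta_S^+=\xi';\qquad\PP_3:\ \theta_S^+=\xi'\ \text{ and }\ \theta_W^+=\xi_W .
\]
Under $\PP_3$, the transcript is independent of $u_K$. An output is within distance $1/4$ of at most one label, so $\PP_3(E)\le X^{-21}$.

\emph{Step 1: $\PP_2(E)\le X^{-2}$.} Condition on $\xi'$, on the mask outside $W$, and on all labels except $u_{k+1},\dots,u_K$. This fixes $\theta$ outside $W$, in the same way under $\PP_2$ and $\PP_3$. Let $\pi_{a,b}$ be the density \eqref{eq:rect} when $(\theta_W^+,\theta_W^-)=(a,b)$. In this step write $\xi$ for $\xi_W$, and let $Y=Z_W$. The two experiments use $\pi_{\xi+Y,\xi}$ and $\pi_{\xi,\xi}$.

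Let $H^2(\pi,\pi')=\int(\sqrt\pi-\sqrt{\pi'})^2$. The triangle inequality in $L^2$ gives
\begin{equation}\label{eq:hell}
\PP_2(E)\le2\PP_3(E)+2\,\E H^2(\pi_{\xi+Y,\xi},\pi_{\xi,\xi}).
\end{equation}
By \eqref{eq:rect} and the arithmetic--geometric mean inequality,
\[
\sqrt{\pi_{b,a}\pi_{a,a}}+\sqrt{\pi_{b,b}\pi_{a,b}}\ge2\sqrt{\pi_{a,a}\pi_{b,b}} .
\]
The second term integrates to at most $1$. So $H^2(\pi_{b,a},\pi_{a,a})\le2H^2(\pi_{b,b},\pi_{a,a})$, which is the Pythagorean lemma of \cite{bjks}.

Let $J_{l,v}(a)$ be the sum of $(I_j-6X^{-4})_+$ over the coordinates of cell $(l,v)$, evaluated at $\theta_W^+=\theta_W^-=a$. These functions do not depend on $u_{k+1},\dots,u_K$, and $\sum_{l,v}J_{l,v}\le9X^4$ by Lemma~\ref{lem:fisher}. Along the segment $a=\xi+sY$, the derivative of $\sqrt{\pi_{a,a}}$ in $s$ has squared $L^2$-norm at most $\frac14\|Y\|^2\sum_{j:Y_j\ne0}I_j$. We have $\|Y\|^2\le3K$, and a cell has at most $d$ coordinates. Therefore
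\begin{equation}\label{eq:seg}
H^2(\pi_{\xi+Y,\xi},\pi_{\xi,\xi})\le\frac{3K}2\int_0^1\sum_{l>k}\big(J_{l,u_l}(\xi+sY)+6dX^{-4}\big)\,ds .
\end{equation}

Fix $l>k$. Obtain $Y'$ from $Y$ by erasing cell $(l,u_l)$ and, where present, the forward pointer at stage $l-1$ and the backward pointer at stage $l+1$. Then $\|Y-Y'\|^2\le5$. The label $u_l$ is uniform on $\cU$ and independent of $(\xi,Y')$. By \eqref{eq:shift} and Jensen's inequality,
\[
\E J_{l,u_l}(\xi+sY)\le X^{5/2}\Big(X^{-21}\,\E\sum_{v\in\cU}J_{l,v}(\xi+sY')^2\Big)^{1/2}\le9X^{-4}.
\]
Now \eqref{eq:hell} and \eqref{eq:seg} give $\PP_2(E)\le2X^{-21}+45K^2dX^{-4}$. Since $K^2d\le4X^2/(c_1^2d)$, this is at most $X^{-2}$ for large $d$.

\emph{Step 2: $\PP_1(E)\le X^{-1/2}$.} Given the labels, $\PP_1$ arises from $\PP_2$ by shifting $\xi'$ by a unit vector. By \eqref{eq:shift} and Jensen's inequality, $\PP_1(E)\le(X\,\PP_2(E))^{1/2}$.

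\emph{Step 3: comparison of $\PP_0$ and $\PP_1$.} Condition on all labels and on the mask outside $S$. For a fixed transcript, regard the two factors in \eqref{eq:rect} under $\PP_0$ as functions $\pi_+,\pi_-$ of $\xi_S$, and let $\varphi=\pi_+\pi_-$. With $\E$ denoting the average over $\xi_S$, the transcript has density $p_0=\E\varphi$ under $\PP_0$. Under $\PP_1$ it has density
\[
p_1=\E\pi_+\cdot\E\pi_-\ge(\E\sqrt\varphi)^2 .
\]
Jensen's inequality for the probability weight $\varphi/p_0$ gives
\[
\sqrt{\frac{p_1}{p_0}}\ge\E\Big[\frac\varphi{p_0}\sqrt{\frac{p_0}\varphi}\,\Big]\ge\exp\Big(-\frac{\operatorname{Ent}(\varphi)}{2p_0}\Big).
\]
Hence $p_0\ln(p_0/p_1)\le\operatorname{Ent}(\varphi)$. Apply \eqref{eq:lsi} and integrate over the transcript, using $\int\|\nabla\varphi\|^2/\varphi=\sum_{j\in S}I_j$. Then remove the conditioning. It follows that the joint law of the labels and $\Pi$ under $\PP_0$ has relative entropy at most $\iota_{p,k}$ with respect to that under $\PP_1$. By data processing and Step~2,
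\[
\iota_{p,k}\ge\PP_0(E)\ln\frac1{\PP_1(E)}-\ln2\ge\frac\Lambda2\,\PP_0(E)-1 .\qedhere
\]
\end{proof}

\subsection{Completion of the Proof}
For any labels, the sets $S(p,k)$ are disjoint and contain at most $dK\le X^8$ coordinates in total. Lemma~\ref{lem:fisher} gives $\sum_{p,k}\iota_{p,k}\le15\cB/2$. Average Lemma~\ref{lem:cut} over $p$ and $k$, and use \eqref{eq:par}:
\[
\frac1Q\sum_p\PP_0(E_p)\le\frac2\Lambda+\frac{15\cB}{\Lambda Q(K-1)}\le\frac2\Lambda+\frac{42000}{\omega_0^2}\Big(\frac1{dK}+2304c_1^3\Big).
\]
This is at most $1/4$ when $c_1$ is small and $d$ is large. Lemma~\ref{lem:red} completes the proof. \qed

\end{document}
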